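# Braess's Paradox in Networked Microfinance Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

Opening a branch gives a village one more lender and takes no option away from anyone. We show that in the networked microfinance model of Irfan and Ortiz, it can nevertheless raise every interest rate and leave every village worse off, and we determine by how much. We hold loan supplies fixed and use the model's standing assumption on the diversification parameter $\lambda>0$ and the largest supply $T_{max}$: namely, $1/\lambda-\log T_{max}\ge\kappa$ for a constant $\kappa\ge2$. With $m$ villages, the largest factor by which $k$ new branches can divide the payoffs of all villages at once is asymptotic to

$$\max\left\{\sqrt{\frac{\log m}{\kappa}},\ \frac{\log\min(k,m)}{\kappa}\right\}$$

as $m\to\infty$. In particular, no constant bounds the harm done by a single branch. We also show that it is NP-hard to distinguish markets in which closing branches helps every village by nearly the largest possible factor from markets in which no closure appreciably helps them all.

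## 1 Introduction

In 1968, Dietrich Braess described a road network in which building one more road lengthens the journey of every driver [1]. The example has since become a standard warning to network planners. The microfinance movement, which often measures its progress by outreach, would seem to have little need of this warning. Loans are allocated by prices, and a borrower is free to ignore a new lender. Some villages may lose when a microfinance institution (MFI) expands, but one expects at least one village to gain.

There is, however, a puzzling item among the policy experiments of Irfan and Ortiz [6]. In their fitted model of Bolivia, letting the MFI Fassil expand to all villages *raises* the equilibrium interest rate of every MFI. They attribute this to the demand created by the new connections. But the villages have no more income than before, and the MFIs have no less to lend. This leads us to ask whether an expansion can hurt *every* village, including those that receive the new branches, and if so, how badly.

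We answer both questions under the small-diversification assumption of [6]. Two MFIs and two villages suffice for the paradox. For large markets we find its worst-case size, including the leading constant. The answer has two regimes. A single branch can divide every payoff by about $\sqrt{(\log m)/\kappa}$. To first order, further branches add nothing to the worst case until there are about $\exp(\sqrt{\kappa\log m})$ of them. After that, the factor grows with the logarithm of their number, up to $(\log m)/\kappa$.

We first place the question in context and recall the model. We then present the bounds and the hardness of choosing branches to close, and end with implications for policy. Complete proofs are in the Appendix.

## 2 Harmful Interventions in Networked Settings

Causal strategic inference [6, 7] evaluates an intervention by changing the structure of a game and comparing the equilibria before and after. Our intervention changes only the network of branches. We compare equilibria by a demanding standard: an intervention is harmful only to the extent that it harms all villages simultaneously. The verdict therefore does not depend on weighing one village against another.

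**Review of Literature.** It is classical that new trading opportunities can hurt everyone when markets are incomplete; see Hart [5] and Newbery and Stiglitz [12]. In microfinance, McIntosh and Wydick [10] show that competition can hurt borrowers through lost cross-subsidies and asymmetric information. Lahkar and Pingali [8] show that an expansion can raise rates and still improve welfare. The model studied here has no risk, no private information, and no cross-subsidy.

The model resembles a Fisher market with transaction costs, which Chakraborty, Devanur, and Karande [2] study algorithmically for linear utilities. A village's productivity acts as a negative transaction cost. We know of no earlier bound on the harm from new links in either model.

The form of our questions comes from selfish routing. For single-commodity networks, Roughgarden [13] determines the worst Braess ratio and shows that no efficient algorithm has a better guarantee than removing nothing, unless P = NP. Lin, Roughgarden, Tardos, and Walkover [9] show that removing $k$ edges improves latency by a factor of at most $k+1$. In contrast, the effect of one edge is unbounded in our setting, and the dependence on $k$ is logarithmic.

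## 3 The Model of Microfinance Markets

We recall the model of [6]. There are $n$ MFIs and $m$ villages. A bipartite network of *branches* gives the set $B_j$ of MFIs that operate in village $j$. No network in this paper has an isolated node. MFI $i$ has supply $T_i>0$ and interest rate $r_i\ge0$, and we call $p_i=1+r_i$ its *price*. Village $j$ has endowment $d_j>0$ and productivity $e_j\ge1$. It chooses loans $x_{j,i}\ge0$ to solve

$$\max\ \sum_{i\in B_j}x_{j,i}+\lambda\sum_{i\in B_j}x_{j,i}\log\frac1{x_{j,i}}\qquad\text{subject to}\qquad\sum_{i\in B_j}x_{j,i}(p_i-e_j)\le d_j.\tag{$P_V$}$$

The value of the objective is the village's *payoff*, and logarithms are natural. At an *equilibrium point*, every village solves $(P_V)$, no MFI lends more than $T_i$, and every MFI with $r_i>0$ lends exactly $T_i$.

Except for the case $\lambda=0$ of Property 3.3, we assume the following throughout.

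**Assumption 3.1.** *For a fixed constant $\kappa\ge2$, we have $\lambda>0$ and $1/\lambda-\log T_{max}\ge\kappa$, where $T_{max}=\max_iT_i$.*

For $\kappa=2$, this is the assumption under which Irfan and Ortiz prove that an equilibrium point exists [6, Theorem 4.4].

*Choice of units.* Divide all loans, supplies, and endowments by $\exp(1/\lambda-1)$. Up to a constant factor, the payoff becomes

$$U_j(\mathbf x)=\sum_{i\in B_j}u(x_{j,i}),\qquad u(v)=v(1-\log v),\qquad u(0)=0,$$

and Assumption 3.1 becomes $T_i\le\tau:=\exp(1-\kappa)$. We use these units from now on. They do not affect prices or payoff ratios. Reversing the change with a small $\lambda$ restores the convention $T_i>1$ of [6].

The function $u$ is strictly concave, and it is increasing on $[0,1]$. Its tangent at $\rho>0$ gives

$$u(v)\le\rho+v\log(1/\rho).\tag{1}$$

We also write $E_j(\mathbf x)=\sum_{i\in B_j}x_{j,i}\log(1/x_{j,i})$.

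### 3.1 Equilibrium Properties

The first property restates [6, Lemma 4.1] in our units.

**Property 3.1.** *A pair $(\mathbf p,\mathbf x)$ is an equilibrium point if and only if $\mathbf x$ is positive on every branch, every MFI $i$ lends $T_i$, and every village $j$ has a multiplier $\beta_j>0$ such that*

$$\log(1/x_{j,i})=\beta_j(p_i-e_j)\ \text{ for all }i\in B_j,\qquad\beta_jd_j=E_j(\mathbf x).$$

*In particular, every budget is tight and $p_i>e_j$ on every branch.*

The second property is a law-of-demand argument in the tradition of Mitjushin and Polterovich [11]. We claim no novelty for it. It ensures that the paradox is not an artifact of equilibrium selection.

**Property 3.2.** *The equilibrium point is unique.*

An *expansion* replaces a network $G$ by a network $G'\supseteq G$ with the same nodes and parameters. Conversely, $G$ is a *closure* of $G'$. Branches of $G$ are *old*, and the other branches of $G'$ are *new*. We write $(\mathbf p,\mathbf z)$ and $\beta_j$ for the equilibrium and multipliers of $G$, and $(\mathbf p',\mathbf y)$ and $\gamma_j$ for those of $G'$. Let

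$$s_{j,i}=\log(1/z_{j,i}),\qquad s'_{j,i}=\log(1/y_{j,i}),\qquad\Delta_i=p_i'-p_i,\qquad\Delta_i^+=\max(\Delta_i,0).$$

The *Braess ratio* of the pair $(G,G')$ is

$$R=\min_j\frac{U_j(\mathbf z)}{U_j(\mathbf y)}.$$

The paradox occurs when $R>1$. By concavity, every village would then be at least as well off keeping a $1/R$ fraction of each old loan as taking its new portfolio.

### 3.2 Special Cases: What the Paradox Needs

The paradox needs diversification, a cycle, and unequal productivities.

**Property 3.3.** *If $\lambda=0$ or $G'$ is a forest, then $R\le1$. Moreover, under Assumption 3.1 and with $e_{min}=\min_je_j$,*

$$R\le1+\max_{(j,i)\in G'}\frac{e_j-e_{min}}{p_i'-e_j}.$$

*In particular, $R\le1$ if all villages are equally productive.*

*Proof Sketch.* In each case, apply concavity and market clearance to a suitable weighted sum of payoffs. $\square$

With all three ingredients present, the smallest possible market suffices.

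**Property 3.4.** *There is a market with two MFIs and two villages in which opening the fourth branch strictly raises both interest rates and strictly lowers both payoffs.*

*Proof Sketch.* The less productive village gains access to a small, expensive MFI. This pushes the other village toward the cheap MFI on which both depend. $\square$

## 4 Severity of the Paradox

Let $\mathcal R(m,k)$ be the supremum of $R$ over all markets with at most $m$ villages that satisfy Assumption 3.1, and all expansions that open at most $k$ branches. The following is our main result.

**Theorem 4.1.** *Fix $\kappa\ge2$. As $m\to\infty$, uniformly in $k\ge1$,*

$$\mathcal R(m,k)=(1+o(1))\max\left\{\sqrt{\frac{\log m}{\kappa}},\ \frac{\log\min(k,m)}{\kappa}\right\}.$$

*The same formula holds if at most $k$ MFIs expand, each opening any number of branches. The lower bound is achieved by markets with at most $m$ MFIs in which every interest rate strictly rises.*

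### 4.1 Bounding the Loss

We begin with a bound that ignores $k$.

**Lemma 4.2.** *Every expansion has $R\le1+\frac1\kappa\log\min(m,n)$.*

*Proof Sketch.* The total amount lent is fixed, so a common loss must come from the diversification term. $\square$

To do better for small $k$, we must rule out a cascade in which a few branches disturb a much larger volume of loans. The next lemma charges a village's loss to the price increases at its old lenders.

**Lemma 4.3.** *(Village's Loss) On every old branch, $\gamma_j\Delta_i^+\le s'_{j,i}$. For every village $j$,*

$$U_j(\mathbf z)-U_j(\mathbf y)\le\sum_{i:(j,i)\in G}z_{j,i}\min\{1+s_{j,i},\ \gamma_j\Delta_i^+\}.$$

*Proof Sketch.* Combine (1) with the two tight budgets. $\square$

**Lemma 4.4.** *(Few Expanding MFIs) Suppose that there are at most $m$ villages, that $S:=\log m\ge\kappa$, and that at most $k$ MFIs expand. With $L=\log(kS)$,*

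$$R\le2+\frac{S}{S-1}(\Phi+1),\qquad\text{where}\quad\Phi=\max\left\{2+\frac L\kappa,\ \frac{S+\kappa+L}{\sqrt{\kappa S}}\right\}.$$

*Proof Sketch.* Sum Lemma 4.3 with two weights on each village. One weight concentrates on MFIs with large price increases, whose total supply is at most $kS$. The other balances small villages against large ones and produces the square root. $\square$

### 4.2 Attaining the Bound

**Lemma 4.5.** *(One Branch) For all large $m$, there is a market with at most $m$ villages and at most $m$ MFIs in which one new branch strictly raises every rate and has $R\ge(1-o(1))\sqrt{(\log m)/\kappa}$.*

*Proof Sketch.* Many hamlets share one large MFI, while a town diversifies over the hamlets' small local MFIs. The large MFI opens in the town, which takes nearly all its supply. The hamlets fall back on their local MFIs and crowd the town out of them. The hamlets lose volume, and the town loses diversification. $\square$

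**Lemma 4.6.** *(Many Branches) For all large $h$, there is a market with at most $h$ villages and at most $h$ MFIs in which at most $h$ new branches strictly raise every rate and give $R\ge(1-o(1))(\log h)/\kappa$.*

*Proof Sketch.* Arrange the MFIs in a long ladder of price levels. Almost every village trades a diversified portfolio for one slightly larger loan from the next cheaper level. The remaining villages bear the accumulated loss of volume. $\square$

## 5 Computing Which Branches to Close

A regulator who suspects the paradox would like to find the closure with the largest $R$. This is intractable even when the possible gain is nearly the maximum allowed by Lemma 4.2.

**Theorem 5.1.** *Fix a rational $\kappa\ge2$ and $\eta\in(0,1)$. Given a market that satisfies Assumption 3.1 and has rational data in the units of Section 3, it is NP-hard to distinguish between the following cases.*

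1. *Some closure has $R\ge(1-\eta)(\log m)/\kappa$.*
2. *Every closure has $R\le1+\eta$.*

*Proof Sketch.* Attach a Monotone 3-SAT formula to the ladder of Lemma 4.6. A closure frees one MFI per variable, which can appreciably help positive clauses only by leaving all negative clauses. $\square$

**Corollary 5.2.** *For these markets, closing nothing approximates the best $R$ within a factor $1+(\log m)/\kappa$. Unless P = NP, no polynomial-time algorithm guarantees a factor $(1-\eta)(\log m)/\kappa$ for all large $m$.*

## 6 Policy Implications

*Adding new branches.* Summing the tight budgets before and after an expansion gives

$$\sum_iT_i\Delta_i=\sum_je_j\Big(\sum_iy_{j,i}-\sum_iz_{j,i}\Big).$$

Therefore, all rates can rise only if credit moves, on balance, toward more productive villages. With equal productivities, the outcome of the Fassil experiment is impossible, however many connections are added. Whether that experiment also lowers every payoff is an empirical question that we have not examined.

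*Markets with few MFIs.* The Bolivian and Bangladeshi markets of [6] have eight and seven MFIs. Under Assumption 3.1, Lemma 4.2 bounds $R$ by $2.04$ and $1.98$, respectively. Our constructions with large $R$ are worst cases and necessarily have many MFIs.

*Screening for the paradox.* The bound in Property 3.3 uses only the current equilibrium and holds for all closures at once. When productivities differ little compared with the margins $p_i'-e_j$, it certifies that the hard search of Section 5 has little to offer.

## References

[1] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12, 1968.

[2] S. Chakraborty, N. R. Devanur, and C. Karande. Market equilibrium with transaction costs. arXiv:1001.0393, 2010.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[4] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37, 1978.

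[5] O. D. Hart. On the optimality of equilibrium when the market structure is incomplete. *Journal of Economic Theory*, 11, 1975.

[6] M. T. Irfan and L. E. Ortiz. Causal strategic inference in networked microfinance economies. *NIPS*, 2014.

[7] M. T. Irfan and L. E. Ortiz. Causal strategic inference in a game-theoretic model of multiplayer networked microfinance markets. *ACM Transactions on Economics and Computation*, 6(2), 2018.

[8] R. Lahkar and V. Pingali. Expansion and welfare in microfinance: A screening model. Working paper, 2015.

[9] H. Lin, T. Roughgarden, É. Tardos, and A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM Journal on Discrete Mathematics*, 25, 2011.

[10] C. McIntosh and B. Wydick. Competition and microfinance. *Journal of Development Economics*, 78, 2005.

[11] L. G. Mitjushin and V. M. Polterovich. Criteria for monotonicity of demand functions. *Ekonomika i Matematicheskie Metody*, 14, 1978.

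[12] D. M. G. Newbery and J. E. Stiglitz. Pareto inferior trade. *Review of Economic Studies*, 51, 1984.

[13] T. Roughgarden. On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72, 2006.

# Appendix: Complete Proofs

## A Equilibrium Properties

**Proof of Property 3.1.** Since $u'(0^+)=\infty$ and $d_j>0$, an optimal portfolio is positive. The Karush-Kuhn-Tucker (KKT) conditions give $\log(1/x_{j,i})=\beta_j(p_i-e_j)$ with $\beta_j\ge0$. At an equilibrium, $x_{j,i}\le\tau$, so the left side is at least $1$. Hence $\beta_j>0$ and $p_i>e_j\ge1$. It follows that the budget is tight, which reads $\beta_jd_j=E_j(\mathbf x)$. It also follows that $r_i>0$, so MFI $i$ lends $T_i$.

Conversely, the stated conditions imply $r_i>0$, and they are the KKT conditions of a concave program. $\square$

**Proof of Property 3.2.** Apply the notation of Section 3.1 to two equilibria of the same network. Fix a village $j$ for which $P=\{i\in B_j:\Delta_i>0\}$ is nonempty. Drop the index $j$, and put $q_i=p_i-e$ and $q_i'=p_i'-e$. We claim that

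$$D:=\sum_{i\in P}\Delta_i(y_i-z_i)<0.$$

If $\gamma\ge\beta$, then $s_i'>s_i$ on $P$, and the claim follows.

Suppose $\gamma<\beta$. For $i\notin P$ we have $s_i'<s_i$, so $y_i>z_i$. Since $v\log(1/v)$ increases on $(0,\tau]$, this gives $q_i'y_i=s_i'y_i/\gamma>s_iz_i/\beta=q_iz_i$. Both budgets are tight, so

$$\sum_Pq_i'y_i\le\sum_Pq_iz_i<\sum_Pq_i'z_i.$$

Also, $\sum_P(\gamma q_i'-\beta q_i)(y_i-z_i)=\sum_P(s_i'-s_i)(y_i-z_i)\le0$. Therefore $\beta D\le(\beta-\gamma)\sum_Pq_i'(y_i-z_i)<0$, proving the claim.

By market clearance, the quantities $D$ sum to zero over the villages. Hence no $\Delta_i$ is positive. By symmetry $\mathbf p=\mathbf p'$, and by strict concavity $\mathbf z=\mathbf y$. $\square$

**Proof of Property 3.3.** If $\lambda=0$, every MFI lends its whole supply at every equilibrium [6, Property 3.1]. The payoffs then sum to $\sum_iT_i$ in both networks, so $R\le1$.

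Let $\lambda>0$, and set $z_{j,i}=0$ on new branches. Concavity gives

$$U_j(\mathbf z)-U_j(\mathbf y)\le\sum_is'_{j,i}(z_{j,i}-y_{j,i}).\tag{2}$$

If $G'$ is a forest, we can work outward from a root of each tree to choose positive $a_j$ and $\pi_i$ with $a_js'_{j,i}=\pi_i$ on every branch. Summing (2) with weights $a_j$ makes the right side zero, so $R\le1$.

In general, let $\zeta$ be the maximum in the statement, and sum (2) with weights $1/\gamma_j$. The right side becomes

$$\sum_{j,i}(p_i'-e_j)(z_{j,i}-y_{j,i})=\sum_{j,i}(e_j-e_{min})(y_{j,i}-z_{j,i})\le\zeta\sum_{j,i}(p_i'-e_j)y_{j,i}\le\zeta\sum_j\frac{U_j(\mathbf y)}{\gamma_j},$$

where the equality uses market clearance. Thus $R-1\le\zeta$. $\square$

## B Bounding the Loss

Put $\sigma_i=1+\log(1/T_i)\ge\kappa$. Since $y_{j,i}\le T_i$, we have $1+s'_{j,i}\ge\sigma_i$ on every branch.

**Proof of Lemma 4.2.** By concavity, $\sum_jU_j(\mathbf z)\le\sum_im\,u(T_i/m)=\sum_iT_i(\sigma_i+\log m)$. On the other hand, $\sum_jU_j(\mathbf y)\ge\sum_iT_i\sigma_i$. Hence $R\le1+(\log m)/\kappa$.

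Next, some village $j$ has a new total loan $Y$ that is at least its old total $Z$. For this village,

$$U_j(\mathbf z)\le n\,u(Z/n)\le n\,u(Y/n)=u(Y)+Y\log n.$$

Since $u(Y)\le U_j(\mathbf y)$ and $\kappa Y\le U_j(\mathbf y)$, we get $R\le1+(\log n)/\kappa$. $\square$

**Proof of Lemma 4.3.** On an old branch, $s'_{j,i}=\gamma_j\Delta_i+\gamma_j(p_i-e_j)$ and $p_i>e_j$. Together with $s'_{j,i}>0$, this gives the first claim.

Next, $u(z_{j,i})=z_{j,i}(1+s_{j,i})$ by definition, and $u(z_{j,i})\le y_{j,i}+z_{j,i}s'_{j,i}$ by (1). Using whichever bound corresponds to the minimum,

$$u(z_{j,i})\le z_{j,i}\min\{1+s_{j,i},\gamma_j\Delta_i^+\}+y_{j,i}+\gamma_j(p_i-e_j)z_{j,i}.$$

Sum over the old branches of $j$. The last two terms contribute at most $\sum_iy_{j,i}+\gamma_jd_j=\sum_iy_{j,i}+E_j(\mathbf y)=U_j(\mathbf y)$. $\square$

**Proof of Lemma 4.4.** *Step 1: two elementary inequalities.* Let $f(\sigma)=\sigma/\sqrt{\min(\sigma,S)}$, so that $1\le f(\sigma)\le\sigma$ for $\sigma\ge\kappa$. For $\sigma\ge\kappa$ and $\kappa\le\nu\le S$, we claim

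$$\frac{\max(\sigma,\nu)}{\sqrt\nu}\ge f(\sigma),\qquad\frac{\sigma+\nu+L}{\sqrt\nu}\le\Phi f(\sigma).\tag{3}$$

The first follows from $\max(\sigma,\nu)\ge\sqrt{\sigma\nu}$ if $\sigma\le S$, and from $\nu\le S$ otherwise.

For the second, the quotient $(\sigma+\nu+L)/(\sqrt\nu f(\sigma))$ decreases in $\sigma$ for $\sigma\ge S$. On $[\kappa,S]^2$ it equals $\sqrt{\sigma/\nu}+\sqrt{\nu/\sigma}+L/\sqrt{\sigma\nu}$. This is convex in $(\log\sigma,\log\nu)$, so it is largest at a corner. The corner values are $2+L/\kappa$, $2+L/S$, and $(S+\kappa+L)/\sqrt{\kappa S}$, all at most $\Phi$.

*Step 2: the weights.* Let $\nu_j=\min\{S,\,1+\min_is'_{j,i}\}\in[\kappa,S]$. For a parameter $\theta>0$, define

$$\omega_j=\min\left\{1,\frac1{\theta\gamma_j}\right\},\qquad c_i=\frac{\Delta_i^+}\theta,\qquad g_i=\min\left\{f(\sigma_i),\frac{c_i}{\sqrt S}\right\},$$

$$\Gamma=\sum_iT_ig_i,\qquad N=\sum_j\frac{\omega_j}{\sqrt{\nu_j}}U_j(\mathbf y)>0.$$

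If $\omega_j=1$ or the branch $(j,i)$ is old, then

$$\frac{\omega_j(1+s'_{j,i})}{\sqrt{\nu_j}}\ge g_i.\tag{4}$$

When $\omega_j=1$, this follows from (3), because $1+s'_{j,i}\ge\max(\sigma_i,\nu_j)$. When $\omega_j<1$ and the branch is old, Lemma 4.3 gives $\omega_js'_{j,i}\ge c_i$, which suffices because $\nu_j\le S$.

*Step 3: the choice of $\theta$.* We choose $\theta$ so that

$$\Gamma\le kS\qquad\text{and}\qquad N\ge(1-1/S)\Gamma.\tag{5}$$

The quantity $\Gamma$ is continuous in $\theta$ and tends to $0$ as $\theta\to\infty$. If $\Gamma=kS$ for some $\theta$, take that $\theta$. Multiply (4) by $y_{j,i}$ and sum over all branches of the MFIs that do not expand. Each omitted MFI has $T_ig_i\le T_i\sigma_i=u(T_i)\le1$. Hence $N\ge\Gamma-k$, which gives (5).

Otherwise, $\Gamma<kS$ for every $\theta$. Take $\theta$ so small that every $\omega_j=1$. Then (4) holds on all branches, and $N\ge\Gamma$.

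*Step 4: summing the losses.* Since $\omega_j\gamma_j\Delta_i^+\le c_i$, Lemma 4.3 gives

$$(R-1)N\le\sum_{(j,i)\in G}\frac{z_{j,i}}{\sqrt{\nu_j}}\min\{\omega_j(1+s_{j,i}),\ c_i\}.\tag{6}$$

Let $I=\{i:g_i=f(\sigma_i)\}$. As $f\ge1$, we have $\sum_{i\in I}T_i\le\Gamma\le kS$.

For $i\notin I$ we have $c_i=\sqrt S\,g_i$. The corresponding term of (6) is at most $\sqrt{S/\kappa}\,z_{j,i}g_i\le\Phi z_{j,i}g_i$.

For $i\in I$, define

$$\rho_{j,i}=\begin{cases}T_i\exp(-\nu_j)/(kS)&\text{if }\nu_j<S,\\ T_i/m&\text{if }\nu_j=S.\end{cases}$$

In both cases, $\log(1/\rho_{j,i})\le\sigma_i+\nu_j+L$. By (1) and (3), the corresponding term of (6) is at most

$$\frac{\omega_j}{\sqrt{\nu_j}}u(z_{j,i})\le\Phi z_{j,i}g_i+\frac{\omega_j}{\sqrt{\nu_j}}\rho_{j,i}.$$

It remains to sum the terms containing $\rho_{j,i}$. If $\nu_j<S$, then

$$\sum_{i\in I}\rho_{j,i}\le\exp(-\nu_j)\le\max_iy_{j,i}\le U_j(\mathbf y),$$

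so these villages contribute at most $N$ in total. There are at most $m$ villages with $\nu_j=S$, and they contribute at most $\sum_{i\in I}T_i\le\Gamma$.

Altogether, $(R-1)N\le\Phi\Gamma+N+\Gamma$. Dividing by $N$ and using (5) proves the lemma. $\square$

## C Attaining the Bound

We choose the allocations first and derive the parameters from them. Adding one constant to all prices and productivities preserves the conditions of Property 3.1. We therefore allow these numbers to be negative below, with the understanding that a large integer is added at the end to make every $e_j>1$.

**Lemma C.1.** *(Calibration) Let $\mathbf y$ be a positive allocation on $G'$ whose MFI totals $T_i$ are at most $\tau$. Let $\mathbf p'$ be such that each village sees exactly two price values, takes equal loans at equal prices, and takes larger loans at the lower price. Define $\gamma_j>0$, $e_j$, and $d_j$ by*

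$$\log(1/y_{j,i})=\gamma_j(p_i'-e_j),\qquad d_j=E_j(\mathbf y)/\gamma_j.$$

*Then $(\mathbf p',\mathbf y)$ is the equilibrium of $G'$. Further, let $\mathbf z$ be a positive allocation on $G$ with the same totals, and define the* quotes

$$P_{j,i}=e_j+\frac{E_j(\mathbf y)}{E_j(\mathbf z)}\cdot\frac{\log(1/z_{j,i})}{\gamma_j}.$$

*If the quotes on the branches of $G$ depend only on $i$, then $\mathbf z$ is the equilibrium allocation of $G$, and the quotes are its prices.*

*Proof.* The two price values determine $\gamma_j>0$ and $e_j$ uniquely. Both claims follow from Property 3.1, the second with $\beta_j=\gamma_jE_j(\mathbf z)/E_j(\mathbf y)$. $\square$

**Proof of Property 3.4.** Fix $0<b<a$ with $a+b\le\tau$, and put $A=\log(1/a)$ and $B=\log(1/b)$. Let $\delta\to0$ and $\mu=\delta\log(1/\delta)$. The MFIs are $K$ and $H$, with $p_K'=0$ and $p_H'=1$. The new branch joins $H$ to village 2. For $\xi\in[1/B,1/A]$, the loans from $(K,H)$ are

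$$\mathbf y_1=(a,\delta),\quad\mathbf y_2=(b,\delta),\qquad\mathbf z_1=(a-\xi\mu,\,2\delta),\quad\mathbf z_2=(b+\xi\mu,\,0).$$

Apply Lemma C.1. Uniformly in $\xi$, and up to errors $o(\mu)$,

$$E_1(\mathbf z)-E_1(\mathbf y)=\mu-(A-1)\xi\mu,\qquad E_2(\mathbf z)-E_2(\mathbf y)=(B-1)\xi\mu-\mu.$$

Substituting into the quotes gives

$$\gamma_1P_{1,K}=\frac{\mu(A\xi-1)}a+o(\mu),\qquad\gamma_2P_{2,K}=\frac{\mu(1-B\xi)}b+o(\mu).$$

Here $\gamma_1/\gamma_2=\log(a/\delta)/\log(b/\delta)\to1$. For small $\delta$, the difference of the two quotes has opposite signs at the endpoints of the interval, so it vanishes at some $\xi$. As $\delta\to0$, this $\xi$ tends to $(a+b)/(bA+aB)$, which lies strictly between $1/B$ and $1/A$.

Consequently, for small $\delta$ we have $p_K<0$ and

$$U_1(\mathbf z)-U_1(\mathbf y)=\mu(1-A\xi)+o(\mu)>0,\qquad U_2(\mathbf z)-U_2(\mathbf y)=\mu(B\xi-1)+o(\mu)>0.$$

Finally, $\gamma_1(p_H-1)=(1+O(\mu))\log\frac1{2\delta}-\log\frac1\delta\to-\log2$, so $p_H<1$. $\square$

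**Proof of Lemma 4.5.** Put

$$S=\log m,\quad Q=\sqrt{S/\kappa},\quad w=\lceil S\rceil,\quad M=\lfloor(m-1)/w\rfloor,\quad\varepsilon=\frac{\tau}{QwM}.$$

Then $\log M\sim\log(1/\varepsilon)\sim S$.

There are $M$ *hamlets* and one *town*. A *hub* MFI operates in every hamlet. Each hamlet also has $w$ *local* MFIs, which operate only there and in the town. The new branch joins the hub to the town. Set $p'=0$ at the hub and $p'=1$ at the local MFIs. For $\xi\in(0,\varepsilon^2]$, use the following loans on each branch.

| Branch | After, $\mathbf y$ | Before, $\mathbf z$ |
|---|---|---|
| hamlet, hub | $2\varepsilon$ | $\tau/M$ |
| hamlet, local | $\varepsilon$ | $\xi$ |
| town, hub | $\tau-2M\varepsilon$ | absent |
| town, local | $\varepsilon^2$ | $\varepsilon+\varepsilon^2-\xi$ |

In both allocations, the hub lends $\tau$ and each local MFI lends $\varepsilon+\varepsilon^2$. Lemma C.1 applies for large $m$. Uniformly in $\xi$, a hamlet has

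$$U(\mathbf y)\sim E(\mathbf y)\sim\frac{\tau S}{QM},\qquad U(\mathbf z)\sim E(\mathbf z)\sim\frac{\tau S}M,$$

and the town has

$$U(\mathbf y)\sim\tau\kappa,\qquad E(\mathbf y)\sim\tau(\kappa-1),\qquad U(\mathbf z)\sim E(\mathbf z)\sim\frac{\tau S}Q.$$

The payoff ratios are therefore asymptotic to $Q$ and to $S/(\kappa Q)=Q$.

It remains to choose $\xi$ so that the quotes agree. By symmetry, all hamlets give the same quotes, so we need only compare the town's and a hamlet's quote for a local MFI.

The town has $\gamma\sim2S$ and $e=O(1/S)$. Its quote is thus $O(Q/S)=o(1)$, uniformly in $\xi$. A hamlet has $\gamma=\log2$, and its quote is

$$\frac1{\log2}\left(\frac{E(\mathbf y)}{E(\mathbf z)}\log\frac1\xi-\log\frac1{2\varepsilon}\right),\qquad\text{with}\quad\frac{E(\mathbf y)}{E(\mathbf z)}\sim\frac1Q.$$

At $\xi=\varepsilon^2$, this is $-(1+o(1))S/\log2$. For fixed large $m$, it tends to $+\infty$ as $\xi\to0$. By continuity, the two quotes agree at some $\xi$, which gives the equilibrium of $G$.

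The old local price is $o(1)<1$. The old hub price is given by the last display with $\tau/M$ in place of $\xi$ inside the logarithm, so it is negative. Hence every price strictly rises. $\square$

**Proof of Lemma 4.6.** Put $w=\lceil\log_2h\rceil$, $W=w^3$, $b=\lfloor h/(2W^2)\rfloor$, and $\alpha=1-1/w$. Then $\log b\sim\log h$. Choose three integer powers of $\alpha$:

$$t\in[\alpha^3\tau,\alpha\tau],\qquad t_0\in[\alpha t/W,\,t/W],\qquad\varepsilon\in[\alpha/h^2,\,1/h^2].$$

For $\ell=w,\dots,W$, *level* $\ell$ consists of $\ell b$ MFIs with price $p'=-\ell$. The villages, their branches, and the allocation $\mathbf y$ are as follows.

- Each MFI of level $\ell>w$ has a *partner* village. The partner borrows $t$ from that MFI over a new branch. It borrows $\varepsilon$ from every MFI of level $\ell-1$ over old branches.
- Each MFI of level $W$ also has a *remote* village, which borrows $t_0/\alpha$ from it over an old branch.
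- Split the remote villages into $b$ groups of size $W$, and the MFIs of level $w$ into $b$ groups of size $w$. Each remote village borrows $t_0$ from every MFI of the corresponding group over new branches.

For large $h$, the numbers of MFIs, villages, and new branches are each at most $W^2b\le h/2$. Every MFI total lies between $\alpha t$ and $t+O(1/W)$. Since $t\le\tau-\tau/w$, every total is at most $\tau$, and it is asymptotic to $\tau$. Each village takes its larger loans at its lower price, so Lemma C.1 applies.

Every component of $G$ is complete bipartite, with identical MFIs and identical villages. Let $\mathbf z$ split each supply evenly. The quotes agree by symmetry, so $\mathbf z$ is the equilibrium allocation of $G$.

Consider a partner of level $\ell$, and let $T$ be the supply of an MFI of level $\ell-1$. Uniformly in $\ell$,

$$U(\mathbf y)\le u(t)+h\,u(\varepsilon)\sim\tau\kappa,\qquad U(\mathbf z)=(\ell-1)b\,u\!\left(\frac T{\ell b}\right)\ge\frac{\ell-1}\ell T\log b\sim\tau\log h.$$

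A remote village has $U(\mathbf z)\sim\tau\kappa$ and $U(\mathbf y)=O(w(\log W)/W)=o(1/\log h)$. Thus $R\ge(1-o(1))(\log h)/\kappa$.

Finally, the MFIs in a component of $G$ share one old price and one new price. If the new price were not higher, a village of that component could still afford its old portfolio. This would contradict $R>1$. $\square$

**Proof of Theorem 4.1.** Let $F$ be the maximum in the statement. For $k\ge m$, Lemma 4.2 gives $R\le1+F$. For $k<m$, apply Lemma 4.4. There $2+L/\kappa\le F+O(\log S)$ and $\kappa+L=O(F)$. Since $F\ge\sqrt{S/\kappa}$, we obtain $\Phi\le(1+o(1))F$, and hence $R\le(1+o(1))F$. These bounds hold whenever at most $k$ MFIs expand, and in particular whenever at most $k$ branches open.

For the lower bound, use Lemma 4.5 if the first term of $F$ is the larger. Otherwise, $h=\min(k,m)\ge\exp(\sqrt{\kappa\log m})$ tends to infinity with $m$, uniformly in $k$, and Lemma 4.6 applies. $\square$

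## D Computing Which Branches to Close

**Proof of Theorem 5.1.** Monotone 3-SAT asks whether a formula is satisfiable when each clause has at most three literals, either all positive or all negative. It is NP-complete [3, 4]. By eliminating pure literals, we may assume that every variable occurs with both signs.

Take the market $G'$ of Lemma 4.6. Choose $h$ polynomial in the size of the formula and large in terms of $\eta$ and $\kappa$, so that $b$ is at least the number of variables plus the number of clauses. Make two additions.

- For each variable, add an MFI of level $W$ with a partner village, defined as before, but no remote village.
- For each clause, add a village $j$ served by the MFIs of its variables. Put $\mu_j=1$ for a negative clause and $\mu_j=h$ for a positive one. Set $e_j=-W-\mu_j$ and $d_j=|B_j|\varepsilon\mu_j$, and let $y_{j,i}=\varepsilon$ on its branches.

Define the supplies as the totals of $\mathbf y$. They still lie between $\alpha t$ and $t+O(1/W)\le\tau$. By Property 3.1, $(\mathbf p',\mathbf y)$ is the equilibrium. The number of villages satisfies $b\le m\le h$.

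All loans in $\mathbf y$ are powers of $\alpha$ with exponents $O(w\log h)$. The ratios of logarithms that determine $e_j$ in Lemma C.1 are therefore rational, and so is $d_j=\sum_iy_{j,i}(p_i'-e_j)$. The whole instance has rational data and can be computed in polynomial time.

*Suppose that the formula is satisfiable.* Close all branches designated as new. Let each true variable keep only its branches in positive clauses, and each false variable only those in negative clauses. No node becomes isolated.

The analysis of Lemma 4.6 applies to the partner and remote villages. The only change is that level $W$ has up to $(W+1)b$ partners, which costs a factor $1-o(1)$.

The clauses of one sign, together with their remaining MFIs, form a separate market with common values $e$ and $\mu$. Summing its budgets gives $\sum_iT_i(p_i-e)\le3b\varepsilon\mu$. Each term is positive and $T_i\ge t$, so $p_i-e\le3b\varepsilon\mu/t$. Each clause village can therefore afford a loan of $t/(3b)\ge t/h$. Its payoff is at least $t/h$, compared with at most $3u(\varepsilon)=O((\log h)/h^2)$ in $G'$. Hence

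$$R\ge(1-o(1))\frac{\log h}\kappa\ge(1-\eta)\frac{\log m}\kappa.$$

*Suppose that some closure has $R>h/(h-1)$.* Declare a variable false exactly when its MFI keeps a branch in a negative clause. No village is isolated, so every negative clause is satisfied.

Assume that a positive clause $j$ has only false variables. By Property 3.1, each of its remaining MFIs charges more than the productivity $-W-1$ of a negative clause. Its margins $p_i-e_j$ thus exceed $h-1$, while in $G'$ they equal $h$. The portfolio $\frac{h-1}h\mathbf z_j$ is therefore affordable in $G'$. Concavity gives $U_j(\mathbf y)\ge\frac{h-1}hU_j(\mathbf z)$, a contradiction.

The assignment therefore satisfies the formula. Since $h/(h-1)\le1+\eta$ for large $h$, the theorem follows. $\square$

**Proof of Corollary 5.2.** Closing nothing has $R=1$, so the first claim is Lemma 4.2. For the second, run the reduction with $\eta'>0$ so small that $(1-\eta')/(1-\eta)>1+\eta'$. On a satisfiable formula, an algorithm with the stated guarantee returns a closure with $R>1+\eta'$. The preceding proof reads a satisfying assignment off that closure in polynomial time. $\square$
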